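# Cost of Interpolation in Nearest Neighbor Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor can fit noisy training data exactly and still generalize. For nearest neighbor (NN) weights proportional to distance$^{-\gamma}$ in dimension $d$, Xing, Song and Cheng found that the risk is U-shaped in the level of interpolation $\gamma$, and that a small $\gamma>0$ beats $k$-NN by a distribution-free factor. We determine how far this curve can be lowered. We allow every rule of level $\gamma$, meaning every nondecreasing, possibly nonlinear, function of the interpolated-NN estimates with $k=1,\dots,n$. For $\gamma<d/2$ we obtain the best achievable performance ratio in closed form. It is the same for regression and classification, and it is strictly increasing in $\gamma$, so the optimal curve has no descending branch. For $d/2<\gamma<d$ we obtain the optimal rate of convergence, which has a second phase transition at $\gamma=d(d+2)/(d+4)$. We also find the sharp price that such rules pay when the best $k$ is unknown.

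## 1 Introduction

Fitting noisy observations exactly has long been regarded as a mistake. Experiments with deep networks [20] put this view in doubt, and analyses of over-parametrized linear models [1] confirmed that an exact fit can be harmless.

Local averaging with singular weights gives a nonparametric example. Weights proportional to distance$^{-\gamma}$ attain minimax regression rates over Hölder classes when $\gamma<d/2$ [3, 4]. When all $n$ samples are used, the choice $\gamma=d$ is consistent at a logarithmic rate [7, 14], and other choices can be inconsistent [2]. A cost of interpolation is known for adversarial risk [15].

Xing, Song and Cheng [19] studied the multiplicative constant of the interpolated nearest neighbors algorithm (interpolated-NN). For $\gamma<d/3$, they showed that its risk divided by that of $k$-NN, both optimally tuned, tends to

$$
\mathrm{PR}'(d,\gamma)=\Big(1-\frac{\gamma^2}{(d-\gamma)^2}\Big)^{-\frac4{d+4}}\Big(\frac{(d-\gamma)(d+2)}{d(d+2-\gamma)}\Big)^{\frac{2d}{d+4}} .
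$$

This ratio falls below one before it rises. They also noted that Samworth's optimally weighted NN (OWNN) [18], which does not interpolate, has the smaller ratio

$$
r_d=2^{\frac4{d+4}}\Big(\frac{d+2}{d+4}\Big)^{\frac{2d+4}{d+4}} .
$$

Both formulas describe particular algorithms. They do not say which features of the U-shape are forced by the level of interpolation.

This paper finds the best performance available at each level. For $0\le\gamma<d/2$, the optimal ratio is

$$
\mathrm{PR}^*(d,\gamma)=r_d\Big(1-\frac{\gamma^2}{(d-\gamma)^2}\,\tau^d\Big)^{-\frac4{d+4}},
\qquad \tau^2=\frac{\gamma(d+2-\gamma)}{(\gamma+2)(d-\gamma)} . \tag{1.1}
$$

An explicit weighting scheme attains it, and no rule of level $\gamma$ does uniformly better. The curve starts at $r_d$ and increases strictly to infinity. For the best rule, therefore, every increase in the level of interpolation has a cost.

The closest earlier lower bound is Theorem 2 of [18]. It covers weighted votes whose weights are deterministic functions of rank and satisfy several regularity conditions. It does not cover distance-dependent weights or nonlinear rules, and it does not involve the level of interpolation.

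We make two further contributions. First, we find the optimal rate for $d/2<\gamma<d$. Second, we show that if the best $k$ is known only within a large factor $\Lambda$, then (1.1) is multiplied by an explicit constant times $(\log\Lambda)^{4/(d+4)}$.

Section 2 defines the rules. Section 3 treats rates, Section 4 treats constants, and Section 5 concludes. The proofs are in the appendix.

## 2 Level of Interpolation in Nearest Neighbor Rules

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. with law $P$, and let $\eta(x)=\mathbb E(Y\mid X=x)$. We call $(X_1,\dots,X_n)$ the design. For a test point $x$, let $R_1<\dots<R_n$ be the distances to the design points and $Y^1,\dots,Y^n$ the corresponding responses. The interpolated-NN estimate is

$$
\widehat\eta_{k,\gamma}(x)=\sum_{i\le k}R_i^{-\gamma}Y^i\Big/\sum_{i\le k}R_i^{-\gamma}.
$$

A *rule* $T=(T_n)$ is a sequence of measurable, possibly randomized predictors. It is real-valued in regression and $\{0,1\}$-valued in classification. An estimate of $\eta$ becomes a classifier by thresholding at $1/2$.

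Given $x$ and the design, order two response vectors by

$$
\mathbf y\preceq_\gamma\mathbf y'\iff\sum_{i\le k}R_i^{-\gamma}(y'^i-y^i)\ge0\quad\text{for all }k\le n .
$$

**Definition 2.1.** A rule has *level $\gamma$*, written $T\in\mathcal M_\gamma$, if $T_n(x)$ is nondecreasing for $\preceq_\gamma$ when $x$, the design and the randomization are held fixed.

Equivalently, $T_n(x)$ is a nondecreasing function of $\widehat\eta_{1,\gamma}(x),\dots,\widehat\eta_{n,\gamma}(x)$. This function may depend on $x$ and the design in any way.

By summation by parts, $\sum_iW_iY^i$ has level $\gamma$ whenever the weights $W_i\ge0$ do not depend on the responses and $W_iR_i^\gamma$ is nonincreasing in $i$. This covers interpolated-NN with any exponent $\gamma'\ge\gamma$, so $\mathcal M_{\gamma'}\subset\mathcal M_\gamma$. It also covers design-dependent choices of $k$, as in [6]. The class is closed under shifts, clipping, thresholding, averages, medians and majority votes.

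Some members of $\mathcal M_\gamma$, such as constant rules, do not interpolate, which only strengthens the lower bounds. The rules in our upper bounds all interpolate when $\gamma>0$.

We take $X\in[0,1]^d$. To exclude edge effects, fix a continuous function $w\ge0$, not identically zero, with compact support in $(0,1)^d$. With $g=1\{\eta>1/2\}$, define

$$
\mathrm{Risk}(T_n,P)=\begin{cases}\mathbb E\big[w(X)(T_n(X)-\eta(X))^2\big]&\text{(regression)},\\[2pt] \mathbb E\big[w(X)\,|2\eta(X)-1|\,1\{T_n(X)\ne g(X)\}\big]&\text{(classification)}.\end{cases}
$$

These are the weighted mean squared error and the weighted regret.

## 3 Optimal Rate at a Given Level of Interpolation

### 3.1 Model Setup

All distributions below satisfy the following assumptions.

- **A.1** $X$ has a positive, twice continuously differentiable density $f$ on $[0,1]^d$.
- **A.2** $\eta$ is twice continuously differentiable on $[0,1]^d$.
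- **A.3** In regression, $Y=\eta(X)+\sigma\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $X$ and $\sigma>0$ is known.
- **A.4** In classification, $Y\in\{0,1\}$ and $\nabla\eta\ne0$ on $\mathcal S=\{\eta=1/2\}$. Here we set $\sigma=1/2$.

Every theorem holds for both tasks.

### 3.2 Rate of Convergence

For $\gamma<d/2$, Section 4 shows that the level affects only the constant in front of $n^{-4/(d+4)}$. For $d/2<\gamma<d$, put $\gamma^*=d(d+2)/(d+4)$ and

$$
\rho_n=\begin{cases}n^{-\frac{4(d-\gamma)}{d(d+2-\gamma)}},&d/2<\gamma<\gamma^*,\\ n^{-\frac2{d+2}}\log n,&\gamma=\gamma^*,\\ n^{-\frac{d-\gamma}{\gamma}},&\gamma^*<\gamma<d.\end{cases}
$$

**Theorem 3.1.** *Let $d/2<\gamma<d$.*

*(a) There is $T\in\mathcal M_\gamma$ with $\mathrm{Risk}(T_n,P)=O(\rho_n)$ for every $P$.*

*(b) For every $T\in\mathcal M_\gamma$ there is a fixed $P$, with $X$ uniform and $\eta$ a polynomial of degree at most two, such that $\limsup_n\mathrm{Risk}(T_n,P)/\rho_n>0$.*

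The rule in (a) is interpolated-NN with $k$ chosen from the distances, so that an unusually close training point is diluted by more neighbors. Below $\gamma^*$, the risk comes from typical test points, where the few nearest responses supply most of the variance. Above $\gamma^*$, it comes from the rare test points within distance about $n^{-1/\gamma}$ of a training point. There, no choice of $k$ can dilute that point. Appendix B gives the proof.

## 4 Quantification of the Cost of Interpolation

### 4.1 Benchmark

Let $\omega_d$ be the volume of the unit ball, and put

$$
\theta=\frac4{d+4},\qquad B_d=\theta^{-\theta}(1-\theta)^{-(1-\theta)},\qquad a(x)=\frac{\Delta\eta(x)+2\nabla\eta(x)\cdot\nabla f(x)/f(x)}{2(d+2)(\omega_df(x))^{2/d}} .
$$

In regression let $d\nu=wf\,dx$. In classification let $d\nu=wf\,d\mathrm{Vol}^{d-1}/|\nabla\eta|$ on $\mathcal S$. Write $|\nu|$ for the total mass and $\bar a^2=\int a^2d\nu/|\nu|$. When both are positive, define

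$$
K_n(P)=\min_{k>0}|\nu|\Big\{\frac{\sigma^2}k+\bar a^2\Big(\frac kn\Big)^{4/d}\Big\}
=B_d|\nu|\sigma^{2\theta}\bar a^{2-2\theta}n^{-\theta}=\frac{|\nu|\sigma^2}{\theta\kappa(P)}\,n^{-\theta}, \tag{4.1}
$$

where $\kappa(P)=(d\sigma^2/(4\bar a^2))^{1-\theta}$. This is the classical leading term of the risk of optimally tuned $k$-NN [11, 18, 19]. The minimizer is $k=\kappa(P)n^\theta$.

In [19], $k$ is tuned with knowledge of $P$. We give our rules this information up to a factor $\Lambda$. Fix $\underline\kappa>0$, let $\mathcal P_\Lambda=\{P:\underline\kappa\le\kappa(P)\le\Lambda\underline\kappa\}$, and define

$$
\mathrm{PR}(T,\Lambda)=\sup_{P\in\mathcal P_\Lambda}\ \limsup_{n\to\infty}\frac{\mathrm{Risk}(T_n,P)}{K_n(P)} .
$$

The rule may depend on $\underline\kappa$ and $\Lambda$. The distribution stays fixed as $n$ grows.

### 4.2 Main Theorem

With $\tau$ as in (1.1), define

$$
\phi_\gamma(t)=\begin{cases}(1-\tau^2)(t/\tau)^{-\gamma},&0<t<\tau,\\(1-t^2)_+,&t\ge\tau,\end{cases}
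\qquad
\widetilde\eta_k(x)=\frac{\sum_{i\le k}\phi_\gamma(R_i/R_{k+1})Y^i}{\sum_{i\le k}\phi_\gamma(R_i/R_{k+1})} .
$$

These weights follow the power law near $x$ and the Epanechnikov parabola farther out.

**Theorem 4.1.** *Let $0\le\gamma<d/2$.*

*(a) For every $\Lambda>1$ and $T\in\mathcal M_\gamma$, we have $\mathrm{PR}(T,\Lambda)\ge\mathrm{PR}^*(d,\gamma)$. This remains true if the supremum is restricted to uniform $X$ and trigonometric polynomials $\eta$. For $\gamma=0$ it holds for every rule that is nondecreasing in each response.*

*(b) With a suitable $k$ depending only on $(n,d,\gamma,\underline\kappa)$, the rule given by $\widetilde\eta_k$ belongs to $\mathcal M_\gamma$ and satisfies $\mathrm{PR}(T,\Lambda)\le\Lambda\,\mathrm{PR}^*(d,\gamma)$ for every $\Lambda\ge1$.*

The two bounds meet as $\Lambda\downarrow1$. The proof is in Appendix C.

The hard distributions in (a) form a finite-dimensional family, which an unrestricted rule could learn at the parametric rate. The lower bound therefore has to come from the order $\preceq_\gamma$. Two steps achieve this.

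1. We compare two regression functions with different curvature, which an unrestricted test separates easily. We add a small bump of shape $\phi_\gamma$ to the one that is lower at $x$. Its responses then dominate those of the other in the order $\preceq_\gamma$, with high probability. A level-$\gamma$ rule can thus separate the two functions only as well as the bump can be detected.
2. We randomize the curvature with a Gaussian prior, following Pinsker [16], and integrate the testing errors, following Ziv and Zakai [21]. No constant is lost, and one calculation serves both tasks.

For $\gamma=0$, the parabolic bump is familiar from pointwise minimax theory [8]. Smoothers that preserve the coordinatewise order were studied in [10].

### 4.3 Increasing Asymptotic Performance Curve

**Corollary 4.2.** *The function $\mathrm{PR}^*(d,\cdot)$ increases strictly from $r_d$ to $\infty$ on $[0,d/2)$, and $\mathrm{PR}^*(d,\gamma)-r_d\asymp\gamma^{2+d/2}$ as $\gamma\downarrow0$. If $\gamma\ge d/2$, then $\mathrm{PR}(T,\Lambda)=\infty$ for all $T\in\mathcal M_\gamma$ and $\Lambda>1$.*

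Indeed, both $\gamma/(d-\gamma)$ and $\tau^2=\frac{\gamma}{\gamma+2}\cdot\frac{d+2-\gamma}{d-\gamma}$ increase from $0$ to $1$, and both are of order $\gamma$ near zero. The last claim follows because the classes $\mathcal M_\gamma$ are nested.

The table evaluates the two formulas for $d=2$.

| $\gamma$ | 0 | 0.2 | 0.4 | 0.6 |
|---|---|---|---|---|
| Interpolated-NN, $\mathrm{PR}'$ | 1.000 | 0.973 | 0.965 | 1.006 |
| Best rule of level $\gamma$, $\mathrm{PR}^*$ | 0.924 | 0.926 | 0.939 | 0.994 |

In this dimension, interpolated-NN beats $k$-NN for $0<\gamma<2-\sqrt2\approx0.586$. The best rule extends this range only to about $0.612$.

The initial descent of $\mathrm{PR}'$ comes from tapering the flat weights of $k$-NN. Once the taper is optimal, the singularity can only raise the risk.

### 4.4 Effect of an Unknown Number of Neighbors

Choosing $k$ by cross-validation need not preserve the order $\preceq_\gamma$. The next theorem gives the cost of tuning within the class.

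**Theorem 4.3.** *Let $0\le\gamma<d/2$. As $\Lambda\to\infty$,*

$$
\inf_{T\in\mathcal M_\gamma}\mathrm{PR}(T,\Lambda)=(1+o(1))\,B_d\,(2\log\Lambda)^{\frac4{d+4}}\,\mathrm{PR}^*(d,\gamma).
$$

Thus no single rule of level $\gamma$ stays within a constant factor of tuned $k$-NN at all smooth distributions. The dependence on $\gamma$ is again given by (1.1).

Logarithmic prices of this type are classical for estimation at a single point [5, 12, 13]. Here the order forces the price on an integrated risk, even for quadratic $\eta$. The upper bound uses an order-preserving version of the confidence-interval methods of [9, 12]. The proof is in Appendix D.

## 5 Conclusion

Among rules of a given level of interpolation, the best performance worsens as the level rises. The cost is an explicit constant below $d/2$ and an explicit polynomial factor between $d/2$ and $d$. The benefit found in [19] can be enlarged up to the OWNN ratio and no further.

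These conclusions concern order-preserving rules, and signed weights can do better on very smooth problems [18]. We have not determined the exact rate at $\gamma=d/2$, or the optimal curve for the instability measure also studied in [19].

---

# Appendix

Appendix A collects five propositions, and Appendices B–D prove the three theorems.

We write $\epsilon_n=n^{-2/(d+4)}$. The variable $Z$ is standard normal with distribution function $\Phi$. Positive constants $c,C$ do not depend on $n$. We repeatedly use

$$
\min_{\kappa>0}\,(A_1\kappa^{-1}+A_2\kappa^{4/d})=B_dA_1^\theta A_2^{1-\theta}. \tag{A.1}
$$

The *common-noise coupling* of two regression functions uses the same design and the same randomization of the rule. It generates $Y_i=\eta(X_i)+\sigma\varepsilon_i$, or $Y_i=1\{U_i\le\eta(X_i)\}$, from the same Gaussian $\varepsilon_i$ or uniform $U_i$.

## A Preliminary Propositions

### A.1 Risk and Testing Errors

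In this subsection $X$ is uniform, and $P_\eta$ denotes the law of the sample. Define the truncated risk in regression by

$$
\mathcal R(\eta;M)=\int w(x)\int_0^M2s\big[P_\eta(T_n(x)\ge\eta(x)+s)+P_\eta(T_n(x)<\eta(x)-s)\big]ds\,dx .
$$

In classification, with $s=|\eta(x)-1/2|$, define

$$
\mathcal R(\eta;M)=\int w(x)\,2s\,1\{s\le M\}\,P_\eta(T_n(x)\ne g(x))\,dx .
$$

In both cases $\mathcal R\le\mathrm{Risk}$. Also $\mathcal R\le CM^2$ for small $M$, provided in classification that $\eta(X)$ has a bounded density near $1/2$.

Let $\mathfrak m$ be Lebesgue measure in regression and the unit mass at $1/2$ in classification. Put $\psi_y=1\{T_n(x)\ge y\}$. Let $\eta^{x,v}=\eta-\eta(x)+v$ be the vertical shift of $\eta$ that takes the value $v$ at $x$.

**Proposition A.1.** *If $\eta+t$ is a valid regression function for all $t$ in an interval $I$, then*

$$
\int_I\mathcal R(\eta+t;M)\,dt=\iint w(x)\int_0^M2s\,(e^-+e^+)\,ds\,\mathfrak m(dy)\,dx,
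$$

*where*

$$
e^-=P_{\eta^{x,y-s}}(\psi_y=1)\,1\{y-s-\eta(x)\in I\},\qquad e^+=P_{\eta^{x,y+s}}(\psi_y=0)\,1\{y+s-\eta(x)\in I\}.
$$

*Proof.* Use Fubini's theorem. Substitute $y=\eta(x)+t\pm s$ in regression and $s=|\eta(x)+t-1/2|$ in classification. ∎

We next apply this to quadratics. Fix $x_0$ with $w(x_0)>0$, put $c_0=1/(20\sqrt d)$ and $b_*=c_0/(8d)$, and let

$$
\eta_{b,p,t}(z)=\tfrac12+t+p\cdot(z-x_0)-b|z-x_0|^2,\qquad 0\le b\le b_* .
$$

The parameters $(p,t)$ range over

$$
D=\{c_0\le|p|\le4c_0,\ |t|\le c_0\}\quad\text{or}\quad D'=\{2c_0\le|p|\le3c_0,\ |t|\le c_0/2\}.
$$

These functions take values in $[0.2,0.8]$, and their derivative in the direction $p/|p|$ is at least $3c_0/4$. Hence A.4 holds, and $\eta_{b,p,t}(X)$ has a uniformly bounded density.

Given $0\le b_0<b_1\le b_*$ and $(x,y,p)$, put $b=b_1-b_0$ and $p'=p-2b(x-x_0)$. Define $\eta_s^+=\eta_{b_1,p,0}^{x,y+s}$ and $\eta_s^-=\eta_{b_0,p',0}^{x,y-s}$. Expanding the squares gives

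$$
\eta_s^+(z)-\eta_{s'}^-(z)=s+s'-b|z-x|^2. \tag{A.2}
$$

Let $\Pi_M$ be the measure $w(x)\,dx\,\mathfrak m(dy)\,dp$ restricted to

$$
2c_0\le|p|\le3c_0,\qquad |y-\eta_{b_1,p,0}(x)|\le c_0/2-M .
$$

**Proposition A.2.** *For $M\le c_0/8$, the measure $\Pi_M$ has positive mass, and*

$$
\int_{D'}\mathcal R(\eta_{b_1,p,t};M)\,dp\,dt\ge\int\!\!\int_0^M2s\,P_{\eta_s^+}(\psi_y=0)\,ds\,d\Pi_M,
$$

$$
\int_{D}\mathcal R(\eta_{b_0,p,t};M)\,dp\,dt\ge\int\!\!\int_0^M2s\,P_{\eta_s^-}(\psi_y=1)\,ds\,d\Pi_M .
$$

*Proof.* Points $x$ near $x_0$ give positive mass. For the first inequality, keep only $e^+$ in Proposition A.1.

For the second, keep only $e^-$. For fixed $x$, the map $p\mapsto p'$ is a translation of length at most $c_0/4$. Moreover $|\eta_{b_0,p',0}(x)-\eta_{b_1,p,0}(x)|=b|x-x_0|^2\le c_0/8$. So the parameters of $\eta_s^-$ lie in $D$. ∎

Both propositions remain true, with the same proofs, if every error event at $(x,s)$ is intersected with an event $E(x,s)$ determined by the design.

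### A.2 The Optimal Weights

For the rest of Appendix A, $0\le\gamma<d/2$. Write $\langle F\rangle=d\int_0^\infty F(t)t^{d-1}dt$, $m_0=\langle\phi_\gamma\rangle$ and $J=\langle\phi_\gamma^2\rangle$.

**Proposition A.3.** *The function $t^\gamma\phi_\gamma(t)$ is nonincreasing, and*

$$
\int_0^r\{\phi_\gamma(t)-1+t^2\}\,t^{d-1-\gamma}dt\ge0\quad\text{for all }r>0. \tag{A.3}
$$

*Moreover,*

$$
m_0=\frac2{d+2}\Big(1-\frac{\gamma^2\tau^d}{(d-\gamma)^2}\Big),\qquad\langle t^2\phi_\gamma\rangle=(1-\theta)m_0,\qquad J=\theta m_0 .
$$

*Proof.* Note that $1-\tau^2=2(d-2\gamma)/\{(\gamma+2)(d-\gamma)\}$. The function $t^\gamma(1-t^2)$ increases until $t^2=\gamma/(\gamma+2)\le\tau^2$ and then decreases. This proves the first claim.

It also shows that, on $(0,\tau)$, the integrand in (A.3) is first positive and then negative. Its integral over $(0,\tau)$ is

$$
\tau^{d-\gamma}\Big[\frac{1-\tau^2}{d-2\gamma}-\frac1{d-\gamma}+\frac{\tau^2}{d+2-\gamma}\Big]=0 .
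$$

Beyond $\tau$ the integrand is nonnegative, so (A.3) follows. Since $\phi_\gamma$ is proportional to $t^{-\gamma}$ on $(0,\tau)$, the same equality gives $J=m_0-\langle t^2\phi_\gamma\rangle$.

The integral of $\phi_\gamma(t)\{d-(d+4)t^2\}t^{d-1}$ is $\tau^d(1-\tau^2)^2$ over $(0,\tau)$ and $-\tau^d(1-\tau^2)^2$ over $(\tau,1)$. Hence $\langle t^2\phi_\gamma\rangle=(1-\theta)m_0$, and so $J=\theta m_0$. Finally,

$$
m_0=\frac2{d+2}+\tau^d\Big[\frac{d(1-\tau^2)}{d-\gamma}-1+\frac{d\tau^2}{d+2}\Big],
$$

and the bracket equals $-2\gamma^2/\{(d+2)(d-\gamma)^2\}$. ∎

Put $V=J/m_0^2=\theta^2/J$ and $\beta=(d+2)/(d+4)$. Substitution into (1.1) gives

$$
V^\theta\beta^{2-2\theta}=\mathrm{PR}^*,\qquad J^{-\theta}\Big(\frac{d+2}d\Big)^{2-2\theta}=B_d^2\,\mathrm{PR}^* . \tag{A.4}
$$

For an estimate $\widehat\eta$, write $\Xi_n(x)=(\widehat\eta(x)-\eta(x))/\epsilon_n$. In the next proposition, $x_n$ is any sequence in $\operatorname{supp}w$ that converges to a point $x\in\operatorname{supp}\nu$.

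**Proposition A.4.** *Suppose $|\nu|>0$.*

*(i) Let $\widehat\eta=\widetilde\eta_k$ with $k=\lceil\kappa n^\theta\rceil$. For some $p_0>2$, $\mathbb E|\Xi_n|^{p_0}=O(1)$ uniformly on $\operatorname{supp}w$. Also $\Xi_n(x_n)$ converges in law to $N(\beta a(x)\kappa^{2/d},\,V\sigma^2/\kappa)$.*

*(ii) Let $\widehat\eta$ be any estimate with such a moment bound. If $\limsup_n\mathbb P(\pm\Xi_n(x_n)\ge s)\le H_\pm(x,s)$ for all such sequences and all $s>0$, then*

$$
\limsup_n\epsilon_n^{-2}\,\mathrm{Risk}\le\int\!\!\int_0^\infty2s\,(H_++H_-)\,ds\,d\nu .
$$

*Proof.* (i) Binomial concentration gives $R_{k+1}^2/\epsilon_n\to(\kappa/(\omega_df(x)))^{2/d}$ in probability. It also gives $R_{k+1}^2\le C\epsilon_n$ outside an event of probability $e^{-ck}$.

Condition on such a value $R_{k+1}=r$. The unordered $k$ neighbors are $x_n+rZ_i$, where the $Z_i$ are i.i.d. on the unit ball with density proportional to $f(x_n+rz)$. Choose $p_0>2$ with $p_0\gamma<d$. The variables $\phi_\gamma(|Z_i|)(Y_i-\eta(x_n))$ have bounded $p_0$-th moments and variance $\sigma^2J+o(1)$. By Taylor expansion their mean is

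$$
\frac{r^2\langle t^2\phi_\gamma\rangle}{2d}\big(\Delta\eta+2\nabla\eta\cdot\nabla f/f\big)(x)+o(r^2).
$$

The denominator $k^{-1}\sum_i\phi_\gamma(|Z_i|)$ tends to $m_0$ in probability. Lyapunov's theorem and Proposition A.3 give the limit law.

Uniformly on $\operatorname{supp}w$, the mean above is $O(r^2)$, and the denominator exceeds $m_0/2$ except with probability $e^{-ck}$. Outside the exceptional events, Rosenthal's inequality [17] gives the moment bound. Those events depend only on the design, and given the design $\widetilde\eta_k$ has bounded $p_0$-th moment. Their contribution is therefore negligible.

(ii) In regression, apply the reverse Fatou lemma with the dominating function $C\min(s,s^{1-p_0})$.

In classification, the points with $|\eta-1/2|>c$ contribute $O(\epsilon_n^{p_0})$ to the risk. Let $\nu_y$ be defined like $\nu$, but on $\{\eta=y\}$. By A.4 and the implicit function theorem, $\nu_y$ is weakly continuous for $y$ near $1/2$. By the coarea formula, the remaining risk divided by $\epsilon_n^2$ is at most

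$$
\sum_\pm\int_0^{c/\epsilon_n}2s\int\mathbb P(\pm\Xi_n(z)\ge s)\,\nu_{1/2\mp s\epsilon_n}(dz)\,ds .
$$

By Skorokhod's representation, the inner integral has upper limit at most $\int H_\pm\,d\nu$. The same domination completes the proof. ∎

### A.3 Tests of Level $\gamma$

**Proposition A.5.** *Let $X$ be uniform, $x\in(0,1)^d$ and $u,b,\lambda>0$. Let $q$ be continuous on $[0,1]^d$ and positive except at $x$, with $q(z)/|z-x|^2\to1$ as $z\to x$. Suppose that*

$$
\eta_n^+-\eta_n^-=u\epsilon_n-bq .
$$

*In classification, suppose also that $\eta_n^\pm\in[1/8,7/8]$, and that $\eta_n^-$ converges uniformly to a continuous function equal to $1/2$ at $x$.*

*If the tests $\psi\in\{0,1\}$ are nondecreasing for $\preceq_\gamma$ at $x$, then*

$$
\liminf_n\big[P_{\eta_n^-}(\psi=1)+\lambda P_{\eta_n^+}(\psi=0)\big]\ge\mathbb E\min\big(1,\lambda e^{\delta Z-\delta^2/2}\big),\qquad \delta^2=\frac{\omega_dJ}{\sigma^2}\,u^2\Big(\frac ub\Big)^{d/2}.
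$$

*For $\gamma=0$, it suffices that $\psi$ be nondecreasing in each response.*

*Proof.* *Step 1: adding a bump.* Put $h^2=u\epsilon_n/b$ and $t=|z-x|/h$. For $\alpha>0$ and $K\ge1$, define

$$
\chi(t)=\min(\phi_\gamma(t),K)+2\alpha1\{t\le2\},\qquad \eta_n^\circ=\eta_n^-+u\epsilon_n\chi(t).
$$

Then $\eta_n^\circ-\eta_n^+=u\epsilon_n\{\chi(t)-1+q/h^2\}$. For large $n$, we have $q\ge h^2$ where $t>2$, so this difference is nonnegative there. Where $t\le2$, the difference is $O(\epsilon_n)$ and is at least

$$
u\epsilon_n\{\min(\phi_\gamma(t),K)-1+t^2+\alpha\}. \tag{A.5}
$$

*Step 2: ordering the responses.* Generate $\mathbf Y^\circ$ and $\mathbf Y^+$ by the common-noise coupling. If $\gamma=0$, then (A.5) is nonnegative, so $\mathbf Y^+\le\mathbf Y^\circ$ coordinatewise.

If $\gamma>0$, choose $t_0\in(0,1)$ with $\phi_\gamma\ge1$ on $(0,t_0]$. With $t_i=|X_i-x|/h$, let

$$
S(r)=\sum_it_i^{-\gamma}(Y_i^\circ-Y_i^+)\,1\{t_i\le r\}.
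$$

Terms with $t_i\le t_0$ or $t_i>2$ are nonnegative. So $\mathbf Y^+\preceq_\gamma\mathbf Y^\circ$ holds as soon as $S\ge0$ on $[t_0,2]$.

Since $2\gamma<d$, we can take $K$ so large that

$$
\int_0^\infty(\phi_\gamma-K)_+\,t^{d-1-\gamma}dt\le\frac\alpha2\int_0^{t_0}t^{d-1-\gamma}dt .
$$

Then (A.3) and (A.5) give $\mathbb ES(r)\ge c\,n\epsilon_nh^d\ge c'/\epsilon_n$ for all $r\in[t_0,2]$.

Where $t_i\le2$, we have $\mathbb E[(Y_i^\circ-Y_i^+)^2\mid X_i]=O(\epsilon_n)$. Hence the second moments of the terms of $S(2)$ sum to $O(nh^d\epsilon_n)=O(1/\epsilon_n)$. Symmetrization, followed by Doob's inequality in order of increasing $t_i$, yields

$$
\mathbb E\sup_{r\le2}|S(r)-\mathbb ES(r)|=O(\epsilon_n^{-1/2}).
$$

Thus $\mathbf Y^+\preceq_\gamma\mathbf Y^\circ$ with probability tending to one. For every $\gamma$ in our range, we conclude that

$$
P_{\eta_n^+}(\psi=0)\ge P_{\eta_n^\circ}(\psi=0)-o(1).
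$$

*Step 3: detecting the bump.* Let $\mathcal L_n=dP_{\eta_n^\circ}/dP_{\eta_n^-}$. Any test satisfies

$$
P_{\eta_n^-}(\psi=1)+\lambda P_{\eta_n^\circ}(\psi=0)\ge\mathbb E_{\eta_n^-}\min(1,\lambda\mathcal L_n).
$$

For large $n$, $n\sigma^{-2}\int(\eta_n^\circ-\eta_n^-)^2$ equals $\delta_\chi^2:=\delta^2\langle\chi^2\rangle/J$. We claim that $\log\mathcal L_n$ converges in law to $N(-\delta_\chi^2/2,\delta_\chi^2)$ under $P_{\eta_n^-}$.

In regression, condition on the design and use the law of large numbers. In classification, $\mathcal L_n=\prod_i(1+\zeta_i)$ with

$$
\zeta_i=\frac{\eta_n^\circ-\eta_n^-}{\eta_n^-(1-\eta_n^-)}(X_i)\,\big(Y_i-\eta_n^-(X_i)\big).
$$

These variables are i.i.d., centered and $O(\epsilon_n)$, and $n\mathbb E\zeta_i^2\to\delta_\chi^2$. Expanding the logarithm to second order proves the claim.

Finally let $\alpha\to0$ and $K\to\infty$, so that $\delta_\chi\to\delta$. ∎

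## B Proof of Theorem 3.1

Put $\ell=d(d+2-\gamma)/(2\gamma)$ and $\pi_n(s)=\min(1,n^{1-d/\gamma}s^{-\ell})$. The sign of $\ell-2$ is that of $\gamma^*-\gamma$. Direct integration shows that, for each fixed $M>0$,

$$
\int_0^Ms\,\pi_n(s)\,ds\asymp\rho_n . \tag{B.1}
$$

### B.1 Upper Bound

Let $\widehat\eta(x)=\widehat\eta_{k,\gamma}(x)$, where $k$ minimizes

$$
R_k^2+\Big(\sum_{i\le k}R_i^{-2\gamma}\Big)^{1/2}\Big/\sum_{i\le k}R_i^{-\gamma}.
$$

Call the minimum $Q$, and note that $Q\le d+1$. This choice depends only on the design, so the rule has level $\gamma$. The estimates below are uniform over $x\in\operatorname{supp}w$.

*Step 1: the tail of $Q$.* For $s\le d+1$, put $h=\sqrt{s/2}$. Except with probability $e^{-cnh^d}$, at least $cnh^d$ design points lie within distance $h$ of $x$. Take $k$ equal to their number. Then $Q>s$ forces $\sum_iR_i^{-2\gamma}>A^2$, where $A=csnh^{d-\gamma}/2$.

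Split the points at distance $A^{-1/\gamma}$. Since $2\gamma>d$, Markov's inequality gives

$$
\mathbb P\Big(\sum_iR_i^{-2\gamma}>A^2\Big)\le\mathbb P(R_1\le A^{-1/\gamma})+\frac{Cn}{A^2}\int_{A^{-1/\gamma}}^\infty r^{d-1-2\gamma}dr\le CnA^{-d/\gamma}.
$$

Both this bound and $e^{-cnh^d}\le C(nh^d)^{1-d/\gamma}$ are at most $Cn^{1-d/\gamma}s^{-\ell}$. Hence $\mathbb P(Q>s)\le C\pi_n(s)$ for all $s>0$.

*Step 2: the risk.* Given all the distances, the variables $Y^i-\eta(x)$ are independent and uniformly sub-Gaussian. Their means are $O(R_i^2)$. For small $R_i$, this holds because the direction of the $i$-th neighbor has density $1+O(R_i)$ relative to the uniform law. For other $R_i$, it holds because $\eta$ is bounded. Therefore

$$
\mathbb P\big(|\widehat\eta(x)-\eta(x)|\ge s\mid R_1,\dots,R_n\big)\le Ce^{-cs^2/Q^2}.
$$

In regression, the mean squared error at $x$ is at most $C\,\mathbb EQ^2=O(\rho_n)$ by (B.1).

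In classification, use

$$
\mathbb Ee^{-cs^2/Q^2}=\int_0^\infty2cv\,e^{-cv^2}\,\mathbb P(Q>s/v)\,dv\le C\pi_n(s).
$$

The risk is thus at most $C\int w\,|\eta-\frac12|\,\pi_n(|\eta-\frac12|)\,dx$. The part near $\mathcal S$ is $O(\rho_n)$, by A.4, the coarea formula and (B.1). The rest is $O(n^{1-d/\gamma})=O(\rho_n)$.

### B.2 Lower Bound

Use Proposition A.2 with $b_0=0$, $b_1=b_*$ and $M=c_0/8$. By (A.2), $\eta_s^+-\eta_s^-=2s-b_*|z-x|^2$.

Couple the two samples by common noise, except that the two responses at the nearest neighbor are drawn independently. Given the design, the event $Y^{-,1}-Y^{+,1}\ge1$ has probability at least $c$. It is conditionally independent of

$$
U=\sum_{i\ge2}R_i^{-\gamma}(Y^{+,i}-Y^{-,i})_+ .
$$

Given $R_1$, the other points are i.i.d. and conditioned to lie farther than $R_1$. This conditioning can only lower the mean of a nonincreasing function of distance. Hence

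$$
\mathbb E(U\mid R_1)\le n\int_{\mathbb R^d}|z|^{-\gamma}(2s-b_*|z|^2)_+\,dz=C_1ns^{(d+2-\gamma)/2}.
$$

Let $E(x,s)=\{R_1^{-\gamma}\ge2C_1ns^{(d+2-\gamma)/2}\}$. Then $\mathbb P(E)\asymp\pi_n(s)$, uniformly in $x$ and $s\le M$. On $E$, Markov's inequality gives $\mathbb P(U\le R_1^{-\gamma}\mid R_1)\ge1/2$.

If $U\le R_1^{-\gamma}$ and $Y^{-,1}-Y^{+,1}\ge1$, then $\mathbf Y^+\preceq_\gamma\mathbf Y^-$. In that case $\psi_y(\mathbf Y^+)=0$ or $\psi_y(\mathbf Y^-)=1$. Consequently

$$
P_{\eta_s^+}(\psi_y=0,\,E)+P_{\eta_s^-}(\psi_y=1,\,E)\ge c\,\pi_n(s).
$$

Let $\mathcal R^E$ be the truncated risk with its error events intersected with $E(x,s)$. Proposition A.2 and (B.1) give

$$
\int_{D'}\mathcal R^E(\eta_{b_*,p,t};M)\,dp\,dt+\int_D\mathcal R^E(\eta_{0,p,t};M)\,dp\,dt\ge c\rho_n .
$$

Each integrand is at most $C\int_0^Ms\,\pi_n(s)\,ds\le C\rho_n$. By the reverse Fatou lemma, some fixed member of one of the two families has $\limsup_n\mathcal R^E/\rho_n>0$. Since $\mathcal R^E\le\mathrm{Risk}$, part (b) follows. ∎

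## C Proof of Theorem 4.1

### C.1 Upper Bound

The rule has level $\gamma$ by Proposition A.3. With $k=\lceil\kappa n^\theta\rceil$, Proposition A.4 gives

$$
\limsup_n\epsilon_n^{-2}\,\mathrm{Risk}\le|\nu|\big(V\sigma^2/\kappa+\beta^2\bar a^2\kappa^{4/d}\big).
$$

Take $\kappa=(V/\beta^2)^{1-\theta}\underline\kappa$, which is the minimizer when $\kappa(P)=\underline\kappa$. In that case the right side equals $\mathrm{PR}^*|\nu|\sigma^2/(\theta\underline\kappa)$, by (A.1) and (A.4). Other members of $\mathcal P_\Lambda$ have smaller $\bar a$, so they obey the same bound. Dividing by (4.1) proves (b).

### C.2 Lower Bound

Let $X$ be uniform, and fix a large $M$ and a small $\alpha>0$. We choose integers $L$, $N$ and $m$ in this order, and only then let $n\to\infty$.

*Step 1: a Gaussian family.* In regression let $\eta_0=0$. In classification let $\eta_0(z)=\frac12+\frac14\sin(2\pi Lz_1)$. Let $\nu_0$ be the corresponding measure $\nu$, and put $\bar\nu_0=\nu_0/|\nu_0|$. In classification, $\bar\nu_0$ lives on the hyperplanes $z_1\in\mathbb Z/(2L)$ and gives each of them mass $O(1/L)$. In both tasks, $\Delta\eta_0=0$ on its support.

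Let $a_*$ be the value of $\bar a$ for which $\kappa(P)=\sqrt\Lambda\,\underline\kappa$, and put $A=2(d+2)\omega_d^{2/d}a_*$. With $F_l=2\pi(m+l)$, define

$$
G_\xi(z)=\frac A{\sqrt{dN}}\sum_{j=1}^d\sum_{l=1}^NF_l^{-2}\big(\xi_{jl}\cos F_lz_j+\xi'_{jl}\sin F_lz_j\big),\qquad \eta_\xi=\eta_0+G_\xi .
$$

Give $\xi\in\mathbb R^{2dN}$ the standard Gaussian density $\varphi$. Then $\Delta G_\xi$ is a centered Gaussian field with variance $A^2$. Its correlation function satisfies, for every $m$,

$$
|\varrho(z,z')|\le\frac1d\sum_j\min\Big(1,\frac1{N|\sin\pi(z_j-z_j')|}\Big).
$$

The variable $Q(\xi)=A^{-2}\int(\Delta G_\xi)^2d\bar\nu_0$ has mean $1$ and variance $2\iint\varrho^2\,d\bar\nu_0\,d\bar\nu_0$.

As $N\to\infty$, the bound on $\varrho$ tends to zero unless $z$ and $z'$ share a coordinate. Under $\bar\nu_0\otimes\bar\nu_0$, that event has probability $0$ in regression and $O(1/L)$ in classification. We can therefore choose $L$, then $N$ and a constant $C_2$, so that

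$$
\Gamma=\{\xi:|\xi|\le C_2,\ |Q(\xi)-1|\le\alpha\}
$$

has Gaussian measure at least $1-\alpha$ for every $m$.

*Step 2: membership in $\mathcal P_\Lambda$.* On $\Gamma$, the derivatives of $G_\xi$ of order $i$ are $O(m^{i-2})$ for $0\le i\le3$. Let $t_m=m^{-3/2}$, and consider $\eta_\xi+t$ with $\xi\in\Gamma$ and $|t|\le t_m$.

In regression, $\nu=\nu_0$ and $\bar a^2=a_*^2Q(\xi)$.

In classification, for large $m$, the function takes values in $[1/8,7/8]$ and satisfies A.4. Its decision boundary consists of graphs within $O(m^{-3/2})$ of the hyperplanes. On these graphs $d\nu=w\,dz_2\cdots dz_d/|\partial_1\eta_\xi|$. Compared with the corresponding point of the hyperplane, $\partial_1\eta_\xi$ differs from $\partial_1\eta_0$ by $O(m^{-1})$, and $\Delta\eta_\xi$ differs from $\Delta G_\xi$ by $O(m^{-1/2})$. Hence $|\nu|\to|\nu_0|$ and $\bar a^2-a_*^2Q(\xi)\to0$ uniformly as $m\to\infty$.

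For small $\alpha$ and large $m$, all these distributions therefore belong to $\mathcal P_\Lambda$, and

$$
K_n\le(1+2\alpha)\,|\nu_0|\,B_d\,\sigma^{2\theta}a_*^{2-2\theta}\epsilon_n^2 . \tag{C.1}
$$

Let $\Omega=\{(x,y):|y-\eta_0(x)|\le(1-\alpha)t_m\}$. Increase $m$ so that $\|G_\xi\|_\infty\le\alpha t_m/2$ on $\Gamma$, and so that

$$
\frac1{2t_m}\iint_\Omega w(x)\,\mathfrak m(dy)\,dx\ge(1-2\alpha)|\nu_0| . \tag{C.2}
$$

In classification, (C.2) follows from the coarea formula.

*Step 3: testing errors.* Fix $(x,y)\in\Omega$ with $w(x)>0$, and fix $u\in(0,M]$. Define

$$
\mathcal E_n=\int_\Gamma\Big[P_{\eta_\xi^{x,y-u\epsilon_n}}(\psi_y=1)+P_{\eta_\xi^{x,y+u\epsilon_n}}(\psi_y=0)\Big]\varphi(\xi)\,d\xi .
$$

Let $e_x$ be the unit vector with entries $(dN)^{-1/2}(\cos F_lx_j,\sin F_lx_j)$. Then

$$
G_{e_x}(z)-G_{e_x}(x)=-\frac A{2d}\,q(z),\qquad q(z)=\frac2N\sum_{j,l}\frac{1-\cos F_l(z_j-x_j)}{F_l^2}.
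$$

We have $q(z)/|z-x|^2\to1$ as $z\to x$. Since $N\ge2$, a zero of $q$ must have every $z_j-x_j$ an integer. So $x$ is its only zero in the cube.

For $r>0$, put $\xi^+=\xi+2ur\,e_x$. Then

$$
\eta_{\xi^+}^{x,y+u\epsilon_n}-\eta_\xi^{x,y-u\epsilon_n}=2u\epsilon_n-\frac{urA}{d}\,q .
$$

Use $\xi^+$ as the integration variable in the second term of $\mathcal E_n$, and keep only those $\xi$ for which $\xi,\xi^+\in\Gamma$. Apply Proposition A.5 with $\lambda=\varphi(\xi^+)/\varphi(\xi)$. Fatou's lemma gives

$$
\liminf_n\mathcal E_n\ge\int_{\xi,\xi^+\in\Gamma}\mathbb E\min\big\{\varphi(\xi),\,\varphi(\xi^+)e^{\delta Z-\delta^2/2}\big\}\,d\xi,\qquad\delta^2=4u^2\,\frac{\omega_dJ}{\sigma^2}\Big(\frac{2d}{rA}\Big)^{d/2}.
$$

The integrand is at most $\min\{\varphi(\xi),\varphi(\xi^+)\}$, so removing the restriction to $\Gamma$ changes the integral by at most $2\alpha$. The unrestricted integral is the overlap of two standard Gaussian laws whose means are at squared distance $\delta^2+4u^2r^2$. It therefore equals $2\Phi\big(-\frac12\sqrt{\delta^2+4u^2r^2}\big)$.

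Minimize this distance over $r$ by (A.1), with $\kappa=r^{d/2}$. We obtain

$$
\liminf_n\mathcal E_n\ge2\Phi(-u/\Sigma)-2\alpha,\qquad\Sigma^{-2}=B_d\Big(\frac{\omega_dJ}{\sigma^2}\Big)^\theta\Big(\frac{2d}A\Big)^{2-2\theta}.
$$

By (A.4) and the choice of $A$,

$$
\Sigma^2=\mathrm{PR}^*\,B_d\,\sigma^{2\theta}a_*^{2-2\theta}. \tag{C.3}
$$

*Step 4: extracting a fixed distribution.* Apply Proposition A.1 with $I=[-t_m,t_m]$ and truncation level $M\epsilon_n$. For large $n$, both indicators equal one on $\Omega$. Step 3, (C.2) and Fatou's lemma give

$$
\liminf_n\frac1{2t_m}\int_\Gamma\int_I\frac{\mathcal R(\eta_\xi+t;M\epsilon_n)}{\epsilon_n^2}\,dt\,\varphi(\xi)\,d\xi\ge(1-2\alpha)|\nu_0|\int_0^M2u\{2\Phi(-u/\Sigma)-2\alpha\}\,du .
$$

The ratio $\mathcal R/\epsilon_n^2$ is uniformly bounded. By the reverse Fatou lemma, the right side is also a lower bound for $\sup_{\xi,t}\limsup_n\epsilon_n^{-2}\mathrm{Risk}$.

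Divide by (C.1), let $\alpha\to0$, and then let $M\to\infty$. Since $\int_0^\infty4u\,\Phi(-u/\Sigma)\,du=\Sigma^2$, equation (C.3) gives $\mathrm{PR}(T,\Lambda)\ge\mathrm{PR}^*$.

The assumption on $T$ was used only in Proposition A.5, so the extension stated for $\gamma=0$ follows too. ∎

## D Proof of Theorem 4.3

Fix a small $\alpha>0$. In both parts we let $n\to\infty$, then $\Lambda\to\infty$, and finally $\alpha\to0$.

### D.1 Lower Bound

For $\eta_{b,p,t}$ with $|\nu|>0$, we have $\bar a=db/\{(d+2)\omega_d^{2/d}\}$. So $\kappa(P)$ depends only on $b$. Fix $b_1\in(0,b_*]$ whose value $\kappa'$ is at least $\underline\kappa$, and let $b_0$ have the value $\Lambda\underline\kappa$. As $\Lambda\to\infty$, we have $b=b_1-b_0\to b_1$.

Choose $u$ so that $\delta^2=2(1-\alpha)\log\Lambda$ in Proposition A.5. By (A.4) and (4.1),

$$
u^2=\Big(\frac{\delta^2\sigma^2}{\omega_dJ}\Big)^\theta b^{2-2\theta}=(1+o(1))\,\delta^{2\theta}B_d\,\mathrm{PR}^*\,\frac{\sigma^2}{\theta\kappa'} . \tag{D.1}
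$$

Put $\lambda=\Lambda^{-1+\alpha/2}$. For $0<s<u-1$, identity (A.2) and Proposition A.5 give

$$
\liminf_n\Big[P_{\eta^+_{s\epsilon_n}}(\psi_y=0)+\lambda^{-1}P_{\eta^-_{(u-s)\epsilon_n}}(\psi_y=1)\Big]\ge\mathbb E\min\big(\lambda^{-1},e^{\delta Z-\delta^2/2}\big)\ge\Phi\Big(\frac{\alpha\log\Lambda}{2\delta}\Big).
$$

The last expression tends to one as $\Lambda\to\infty$.

Let $I_1$ and $I_0$ be the first and second left sides in Proposition A.2, with $M=u\epsilon_n$, divided by $\epsilon_n^2$. Since $s\le u(u-s)$ for $s<u-1$, Fatou's lemma yields

$$
\liminf_n\,(I_1+u\lambda^{-1}I_0)\ge(1-o(1))\,|\Pi_0|\,(u-1)^2 .
$$

Each member of either family satisfies

$$
\limsup_n\epsilon_n^{-2}\mathcal R\le\mathrm{PR}(T,\Lambda)\,\frac{|\nu|\sigma^2}{\theta\kappa},
$$

where $\kappa$ is $\kappa'$ or $\Lambda\underline\kappa$. If $|\nu|=0$, the left side vanishes by the coarea formula. The same formula gives $\int_{D'}|\nu|\,dp\,dt=|\Pi_0|$ and $\int_D|\nu|\,dp\,dt\le C$; in regression both are immediate. By the reverse Fatou lemma,

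$$
\mathrm{PR}(T,\Lambda)\Big\{\frac{\sigma^2}{\theta\kappa'}|\Pi_0|+Cu\Lambda^{-\alpha/2}\Big\}\ge(1-o(1))\,|\Pi_0|\,(u-1)^2 .
$$

Since $u\to\infty$ and $u\Lambda^{-\alpha/2}\to0$, equation (D.1) gives the lower bound, uniformly in $T$.

### D.2 Upper Bound

Let $\kappa_i=\underline\kappa\Lambda(\log\Lambda)(1+\alpha)^{-i}$ for those $i=0,1,\dots$ with $\kappa_i\ge\underline\kappa$. Write $\widetilde\eta^{(i)}$ for $\widetilde\eta_k$ with $k=\lceil\kappa_in^\theta\rceil$, and set

$$
s_i^2=V\sigma^2/\kappa_i,\qquad\lambda_i=s_i\sqrt{2(1+\alpha)\log(\kappa_0/\kappa_i)} .
$$

Start from $\widetilde\eta^{(0)}$. For $i=1,2,\dots$ in turn, project the current value onto the interval $[\widetilde\eta^{(i)}-\lambda_i\epsilon_n,\ \widetilde\eta^{(i)}+\lambda_i\epsilon_n]$. Call the result $\widehat\eta$.

Each projection is a median of three rules of level $\gamma$. So $\widehat\eta$ has level $\gamma$, and it inherits the moment bound of Proposition A.4. For every $j$,

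$$
\min_i\big(\widetilde\eta^{(i)}+\lambda_i\epsilon_n\big)\le\widehat\eta\le\max\Big\{\widetilde\eta^{(j)}+\lambda_j\epsilon_n,\ \max_{i>j}\big(\widetilde\eta^{(i)}-\lambda_i\epsilon_n\big)\Big\}.
$$

Suppose $a(x)\ge0$; the other case is symmetric. The limiting biases $\mu_i=\beta a(x)\kappa_i^{2/d}$ are then nonnegative and nonincreasing in $i$. Put $H(s)=\sum_i\Phi(-(s+\lambda_i)/s_i)$. By a union bound, Proposition A.4(ii) applies with

$$
H_-(x,s)=H(s),\qquad H_+(x,\mu_j+\lambda_j+s)=\min\{1,\ \Phi(-s/s_j)+H(s)\}
$$

for $s>0$, and with $H_+=1$ on $[0,\mu_j+\lambda_j]$. Moreover,

$$
\int_0^\infty2sH(s)\,ds\le\sum_is_i^2e^{-\lambda_i^2/(2s_i^2)}=s_0^2\sum_i(1+\alpha)^{-\alpha i}\le C_\alpha s_j^2 .
$$

Minkowski's inequality therefore gives $\int_0^\infty2s(H_++H_-)\,ds\le(|\mu_j|+\Theta s_j)^2$, where

$$
\Theta=\sqrt{2(1+\alpha)\log(\Lambda\log\Lambda)}+C'_\alpha .
$$

Integrate over $\nu$ and use Minkowski's inequality again. For every $j$,

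$$
\limsup_n\epsilon_n^{-2}\,\mathrm{Risk}\le|\nu|\Big(\beta\bar a\,\kappa_j^{2/d}+\Theta\sqrt V\sigma\kappa_j^{-1/2}\Big)^2 .
$$

Over all positive $\kappa$, the bracket is minimized at $\kappa^*=c\,\Theta^{2-2\theta}\kappa(P)$, where $c$ depends only on $d$ and $\gamma$. Since $1\ll\Theta^{2-2\theta}\ll\log\Lambda$, for large $\Lambda$ the grid contains a point of $[\kappa^*,(1+\alpha)\kappa^*]$ for every $P\in\mathcal P_\Lambda$.

By (A.1), the minimum of the bracket is $B_d(\Theta\sqrt V\sigma)^\theta(\beta\bar a)^{1-\theta}$. Using (A.4) and dividing by (4.1), we obtain

$$
\mathrm{PR}(T,\Lambda)\le(1+\alpha)^{4/d}\,B_d\,\Theta^{2\theta}\,\mathrm{PR}^* .
$$

Since $\Theta^2\sim2(1+\alpha)\log\Lambda$, letting $\alpha\to0$ completes the proof. ∎
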